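\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Follow}{\textsc{Follow}}

\title{Online trading in random order: a proof by symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An intermediary posts prices to $n$ buyers and $n$ sellers, who trade one
identical item each, have adversarial nonnegative values, and arrive in random
order. Koutsoupias and Lazos obtained competitive ratios of
$1-\tilde O(n^{-1/3})$ for welfare and, with one initial item, $1/1434$ for
gain-from-trade. Using different algorithms, we derive both guarantees from one
short symmetry argument, with the better ratios $1-10/\sqrt n$ and, again with
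one initial item, $1/(4+e)$.
\end{abstract}

\section{Introduction}

We consider the online trading problem of Koutsoupias and Lazos~\cite{KL}. An
intermediary meets $n$ sellers, each holding one item, and $n$ buyers, each
wanting one. The items are identical, the values are nonnegative and chosen by
an adversary, and the order is uniformly random. Each agent receives a
take-it-or-leave-it price and then reveals its value. The intermediary can store
items, but can sell only what it has in stock. Its objective is either the
\emph{welfare}, the total value of the agents who end up with an item, or the
\emph{gain-from-trade}, the increase in welfare.

With only buyers and one item to sell, this is the secretary problem. Sellers
add the difficulty of managing the stock: a valuable buyer may find it empty,
and an item that is bought but never sold may cancel the gain of all the other
trades. The algorithms of~\cite{KL} learn fixed prices from a sample. Their
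analysis shows that the sample is representative and that the resulting supply
and demand nearly agree. It uses concentration inequalities, a random walk
estimate, and a separate case analysis for each objective.

We avoid these steps by making supply and demand agree exactly. The intermediary
tries to trade with an arriving agent when that agent trades in the optimal
solution for the agents seen so far. This solution involves equally many buyers
and sellers, so the newest agent is as likely to raise the stock as to lower it.
A stock that is uniformly distributed on $\{0,\dots,K\}$ therefore stays
uniformly distributed. Every desired purchase and every desired sale then
succeeds with the same probability $K/(K+1)$, and the expected gain follows by
linearity. Unsold items need no separate treatment.

\subsection{Our results}

We prove the two competitive guarantees of~\cite{KL}, in the same model and
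against the offline optimum that is not restricted by the order of arrival.
\begin{itemize}
\item For welfare, starting with no items, a deterministic algorithm has ratio
at least $1-10/\sqrt n$ (Theorem~\ref{thm:welfare}). The ratio in~\cite{KL} is
$1-\tilde O(n^{-1/3})$, and that paper raises the possibility of improving the
exponent to $1/2$ and of removing the logarithms. Both can be done, and the
order $n^{-1/2}$ is optimal against this benchmark
(Proposition~\ref{prop:tight}).
\item For gain-from-trade, when the algorithm and the optimum both start with
one item, a randomized algorithm has ratio at least $1/(4+e)>1/7$
(Theorem~\ref{thm:gft}). The ratio in~\cite{KL} is $1/1434$ in general and
$1/17$ as the optimal number of trades tends to infinity.
\end{itemize}
As in~\cite{KL}, the algorithms are truthful, since they post prices, and
ordinal, since they only compare values. Unlike those of~\cite{KL}, they update
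their prices at every step. We make no claim about the particular algorithms
of~\cite{KL}, and we neither use nor reprove the result of that paper that an
initial item is necessary for gain-from-trade.

Both theorems follow from Lemma~\ref{lem:main}, with $K=\lfloor\sqrt n\rfloor$
and $K=1$ respectively. Welfare additionally needs one variance computation and
a way to acquire $K$ items. Gain-from-trade additionally needs the classical
secretary rule. No tail bounds are used.

\section{Related Work}

The study of bilateral trade goes back to Myerson and Satterthwaite~\cite{MS}.
Giannakopoulos et al.~\cite{GKL} considered an online intermediary with known
distributions and adversarial order. The random order model is due
to~\cite{KL}, from which we also take three devices: stocking up from the first
sellers, offering those sellers the highest seller value seen so far, and mixing
with the secretary rule. The case of a single seller is treated by Chen et
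al.~\cite{CHWXY}.

Solving the offline problem on each prefix, and analysing a step by conditioning
on the set of agents seen so far, is the method of Kesselheim et
al.~\cite{KRTV} for online matching. Reiffenh\"auser~\cite{R} made that approach
truthful by computing prices on the prefix. In the one-sided problem with $k$
items, Kleinberg~\cite{K} obtained the optimal ratio $1-\Theta(1/\sqrt k)$.

Balanced stocks have appeared in stochastic models of trading. The threshold
algorithm of Correa et al.~\cite{CCDHOS} for i.i.d.\ prices holds an item with
probability $1/2$; see~\cite{CHWY} for a version with separate buyers and
sellers. Closest to our argument are two recent papers. For Poisson arrivals
with known rates, Cohen~\cite{C} chooses a price that equalizes supply and
demand, and obtains a uniform stationary stock and the factor $K/(K+1)$. For
known independent distributions and unit capacity, Aggarwal et al.~\cite{AGWZ}
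randomize the initial stock and accept purchases and sales with exactly the same
probability. Our observation is that the prefix optimum provides such a balance
at every step, for adversarial values and with no prior information.

\section{Model and Notation}

The sets $S$ of sellers and $B$ of buyers have $n$ agents each. As in~\cite{KL},
the values are distinct, and we identify an agent with its nonnegative value.
We write $v(A)$ for the total value of a set $A$ and $b^1$ for the highest
buyer. The agents arrive in a uniformly random order
$\sigma(1),\dots,\sigma(2n)$, and $A_t=\{\sigma(1),\dots,\sigma(t)\}$.

The algorithm knows $n$. At step $t$ it learns whether $\sigma(t)$ is a buyer or
a seller, and may offer a price that depends on this and on the past. A seller
accepts if its value is at most the price, and a buyer accepts if its value is
at least the price. A sale requires an item in stock. The value $\sigma(t)$ is
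then revealed, whether or not a trade took place. If $T_S$ and $T_B$ are the
sellers and buyers who trade, the \emph{gain} of the run is $v(T_B)-v(T_S)$ and
its \emph{welfare} is $v(S)$ plus the gain. An algorithm is
$\rho$-\emph{competitive} for an objective if, on every instance, its expected
objective is at least $\rho$ times the offline optimum.

Consider the market formed by a set $A$ of agents, $\ell$ of whom are sellers.
Its optimal allocation gives the $\ell$ items to the $\ell$ highest agents, the
\emph{winners}. Let $W(A)$ be their total value, and let
$m(A)=W(A)-v(A\cap S)$ be the optimal gain. The agents who trade are the winning
buyers and the losing sellers, and we denote their set by $M(A)$. Thus
\begin{equation}\label{eq:balance}
|M(A)\cap B|=|M(A)\cap S|
\qquad\text{and}\qquad
m(A)=v(M(A)\cap B)-v(M(A)\cap S).
\end{equation}
We abbreviate $W=W(S\cup B)$ and $m=m(S\cup B)$.

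\section{Welfare}

We first analyse an intermediary that is given $K\ge1$ items for free, a setting
that serves both objectives. We then show that, for welfare, these items can be
bought at little cost.

\begin{quote}
\textbf{Algorithm $\Follow(K)$.} Start with $K$ items. At step $t$, trade with
$\sigma(t)$ if $\sigma(t)\in M(A_t)$ and the trade keeps the stock in
$\{0,\dots,K\}$.
\end{quote}

This rule can be implemented with posted prices. Let $x_1>\dots>x_{t-1}$ be the
earlier values, $\ell$ of which belong to sellers. An arriving buyer lies in
$M(A_t)$ exactly when its value is above $x_\ell$, and an arriving seller exactly
when its value is below $x_{\ell+1}$. If the required index is outside
$\{1,\dots,t-1\}$, the agent is not in $M(A_t)$. So we offer $x_\ell$ to a buyer
and $x_{\ell+1}$ to a seller, whenever that value exists and the stock permits.

\begin{lemma}\label{lem:main}
The expected gain of $\Follow(K)$ is at least
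\[
\frac{K}{K+1}\sum_{t=1}^{2n}\frac{\E[m(A_t)]}{t}.
\]
\end{lemma}

\begin{proof}
Starting with fewer items cannot increase the gain. Indeed, whether
$\sigma(t)\in M(A_t)$ does not depend on the stock, so on a fixed order the
stocks of two runs never cross. The fuller run therefore makes every sale that
the other makes, and no additional purchase. Hence we may start instead with a
stock $\kappa_0$ that is uniform on $\{0,\dots,K\}$ and independent of $\sigma$.

Let $\kappa_t$ be the stock after step $t$. We show by induction that $\kappa_t$
is uniform conditional on $A_t$. This holds for $t=0$. For $t\ge1$, condition on
$A_t=A$, so that $\sigma(t)$ is uniform in $A$. Given also $\sigma(t)=a$, the
earlier agents form a uniformly random ordering of $A\setminus\{a\}$, just as
they do given only $A_{t-1}=A\setminus\{a\}$. By induction $\kappa_{t-1}$ is
then uniform, for every $a$. In other words,
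\begin{equation}\label{eq:indep}
\text{given $A_t=A$, the pair $(\sigma(t),\kappa_{t-1})$ is uniform on
$A\times\{0,\dots,K\}$.}
\end{equation}
By~\eqref{eq:balance}, $M(A)$ has the same number $z$ of buyers and of sellers.
So for each $0\le j<K$, the stock moves from $j$ to $j+1$ and from $j+1$ to $j$
with the same probability $z/t$. The uniform distribution is preserved, which
completes the induction.

A buyer in $M(A)$ is blocked only by stock $0$, and a seller in $M(A)$ only by
stock $K$. By~\eqref{eq:indep}, given $A_t=A$, each member of $M(A)$ therefore
trades at step $t$ with probability $\frac1t\cdot\frac K{K+1}$.
By~\eqref{eq:balance}, the conditional expected gain of this step is
$\frac K{K+1}\cdot\frac{m(A)}t$. Take expectations and sum over $t$.
\end{proof}

To apply the lemma, we need to know that a prefix of the market has nearly its
proportional share of the optimal welfare.

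\begin{lemma}\label{lem:prefix}
For $1\le t\le2n$, we have
$\E[W(A_t)]\ge\frac t{2n}\bigl(1-\frac2{\sqrt t}\bigr)W$.
\end{lemma}

\begin{proof}
For a fixed set $X$ of $n$ agents, let $D_X=\bigl|2|A_t\cap X|-t\bigr|$. This is
the absolute value of a sum of $t$ signs, any two of which have expected product
$-1/(2n-1)$. Hence $\E[D_X^2]\le t$. Relabelling the agents within $X$ or its
complement, or exchanging these two sets, leaves $D_X$ unchanged. So
$\E[D_X\mid a\in A_t]$ is the same for all $2n$ agents $a$, and averaging over
$a$ gives
\begin{equation}\label{eq:var}
\E[D_X\mid a\in A_t]=\E[D_X]\le\sqrt t.
\end{equation}

Let $H$ be the set of the $n$ highest agents, so that $v(H)=W$, and put
$h=|A_t\cap H|$ and $\ell=|A_t\cap S|$. When $h\ge1$, giving the $\ell$ items to
the best members of $A_t\cap H$ collects at least a fraction $\min\{1,\ell/h\}$
of $v(A_t\cap H)$. If $h\le t/2$, then $1-\ell/h\le1-2\ell/t\le D_S/t$. If
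$h>t/2$, then $1-\ell/h\le2|h-\ell|/t\le(D_H+D_S)/t$. In every case, including
$h=0$,
\[
W(A_t)\ge\sum_{a\in A_t\cap H}a\left(1-\frac{D_H+D_S}{t}\right).
\]
Each $a\in H$ lies in $A_t$ with probability $t/(2n)$, so the claim follows
from~\eqref{eq:var}.
\end{proof}

The welfare algorithm starts with no items. It sets $K=\lfloor\sqrt n\rfloor$
and simulates $\Follow(K)$ on the whole sequence, from the first agent on. Its
real offers are as follows.
\begin{enumerate}
\item Until $K$ items have been bought, offer each seller except the first the
highest value among the earlier sellers, and make no offers to buyers.
\item Afterwards, make the same offers as the simulation.
\end{enumerate}
When the second phase begins, the real stock is $K$ and the simulated stock is
at most $K$. From then on they change by the same amounts, so every simulated
sale can be carried out.

\begin{theorem}\label{thm:welfare}
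Starting with no items, this deterministic posted-price algorithm is
$(1-10/\sqrt n)$-competitive for welfare.
\end{theorem}

\begin{proof}
Subtracting $\E[v(A_t\cap S)]=\frac t{2n}v(S)$ from Lemma~\ref{lem:prefix} gives
$\E[m(A_t)]\ge\frac t{2n}(m-2W/\sqrt t)$. Since
$\sum_{t\le 2n}t^{-1/2}\le2\sqrt{2n}\le3\sqrt n$, Lemma~\ref{lem:main} shows that
the expected welfare of the simulation is at least
\[
v(S)+\frac K{K+1}\left(m-\frac{3W}{\sqrt n}\right)
\ge W-\frac m{K+1}-\frac{3W}{\sqrt n}
\ge\left(1-\frac4{\sqrt n}\right)W.
\]

The real run treats an agent differently from the simulation only if that agent
arrives in the first phase, and it then loses at most that agent's value. Fix an
agent $a$, and let $J$ be the number of sellers who precede it. Among the sellers
other than $a$, let $R$ count the \emph{records}, those who are higher than all
earlier ones. The $i$-th of these sellers is a record with probability $1/i$, so
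$\E[R]\le\sum_{i\le n}1/i\le2\sqrt n$. Whatever their relative order, $J$ is
uniform on $\{0,\dots,n-1\}$ if $a$ is a seller, and on $\{0,\dots,n\}$ if $a$ is
a buyer. During the first phase every seller who is not a record sells. So $a$
arrives in that phase only if $J<K+R$, which has probability at most
$(K+\E[R])/n\le3/\sqrt n$. This also covers runs in which the phase never ends.

The total value of all agents is at most $2W$. The first phase therefore costs at
most $6W/\sqrt n$ in expectation, and the theorem follows.
\end{proof}

The order of the error term cannot be improved, because some buyers arrive before
there are items for them.

\begin{proposition}\label{prop:tight}
Starting with no items, no algorithm has a competitive ratio for welfare above
$1-(\sqrt{\pi n}-1)/(2n)$.
\end{proposition}

\begin{proof}
Place the sellers in $(0,\epsilon)$ and the buyers in $(1,1+\epsilon)$. At least
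$D=\max_{t\ge0}(|A_t\cap B|-|A_t\cap S|)$ buyers receive nothing, so the ratio is
at most $1-\E[D]/n+2\epsilon$. The reflection principle gives
$\Pr[D\ge j]=\binom{2n}{n+j}/\binom{2n}n$ for $1\le j\le n$. Summing over $j$ and
using $\binom{2n}n\le4^n/\sqrt{\pi n}$, we get $\E[D]\ge(\sqrt{\pi n}-1)/2$. Now
let $\epsilon\to0$.
\end{proof}

\section{Gain from Trade}

As in~\cite{KL}, the online algorithm and the offline optimum now both start with
one free item. The optimal gain is at most $m+b^1$, since removing at most one
buyer from an offline solution leaves a solution that does not need this item.

We compete with the two terms separately. For $b^1$ we use the classical
secretary theorem~\cite{D,L}: for every $n$ there is an $r<n$ such that skipping
the first $r$ of $n$ randomly ordered distinct values, and then taking the first
value that exceeds them all, selects the maximum with probability at least $1/e$.
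The algorithm is as follows.
\begin{enumerate}
\item With probability $4/(4+e)$, run $\Follow(1)$.
\item Otherwise, ignore the sellers and skip the first $r$ buyers. Offer the free
item to each later buyer, until it is sold, at the highest value among the
skipped buyers (or at $0$ if $r=0$).
\end{enumerate}

\begin{theorem}\label{thm:gft}
Starting with one item, this posted-price algorithm has expected gain at least
$(m+b^1)/(4+e)$. In particular, it is $1/(4+e)$-competitive for gain-from-trade.
\end{theorem}

\begin{proof}
Split $M(S\cup B)$ into buyer--seller pairs, whose gains add up to $m$. A given
pair is contained in $A_t$ with probability $\frac{t(t-1)}{2n(2n-1)}$, and the
pairs contained in $A_t$ form a feasible solution for $A_t$. Hence
$\E[m(A_t)]\ge\frac{t(t-1)}{2n(2n-1)}\,m$. By Lemma~\ref{lem:main}, the expected
gain of $\Follow(1)$ is at least
\[
\frac12\sum_{t=1}^{2n}\frac{t-1}{2n(2n-1)}\,m=\frac m4.
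\]
The secretary rule buys nothing and has expected gain at least $b^1/e$. The
mixture therefore gains at least
\[
\frac4{4+e}\cdot\frac m4+\frac e{4+e}\cdot\frac{b^1}e=\frac{m+b^1}{4+e}.
\qedhere
\]
\end{proof}

The secretary theorem only affects the constant. For $n\ge2$ and
$r=\lfloor n/2\rfloor$, the rule succeeds whenever the second highest buyer is
skipped and the highest is not. This has probability
$\frac{r(n-r)}{n(n-1)}\ge\frac14$, and for $n=1$ the rule always succeeds.
Choosing between the two branches with a fair coin thus gives the ratio $1/8$
without citing any result.

\begin{thebibliography}{99}

\bibitem{AGWZ} G.~Aggarwal, A.~Gupta, Y.~Wang, and M.~Zhao.
Nearly tight bounds for asymmetric trading prophets via two-sided OCRS.
arXiv:2612.47460.

\bibitem{CHWXY} X.~Chen, X.~Hu, C.~Wang, Y.~Xiong, and Q.~Ye.
Online trading as a secretary problem variant. arXiv:2604.15933, 2026.

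\bibitem{CHWY} X.~Chen, X.~Hu, C.~Wang, and Q.~Ye.
Optimal prophet inequalities for gain from trade. arXiv:2609.30742, 2026.

\bibitem{C} I.~R. Cohen.
Balanced posted prices in stationary two-sided markets. arXiv:2610.31153, 2026.

\bibitem{CCDHOS} J.~Correa, A.~Cristi, P.~D\"utting, M.~Hajiaghayi, J.~Olkowski,
and K.~Schewior. Trading prophets. In \emph{EC}, 2023. arXiv:2305.15566.

\bibitem{D} E.~B. Dynkin.
The optimum choice of the instant for stopping a Markov process.
\emph{Soviet Mathematics}, 4:627--629, 1963.

\bibitem{GKL} Y.~Giannakopoulos, E.~Koutsoupias, and P.~Lazos.
Online market intermediation. In \emph{ICALP}, pages 47:1--47:14, 2017.

\bibitem{KRTV} T.~Kesselheim, K.~Radke, A.~T\"onnis, and B.~V\"ocking.
An optimal online algorithm for weighted bipartite matching and extensions to
combinatorial auctions. In \emph{ESA}, 2013.

\bibitem{K} R.~Kleinberg.
A multiple-choice secretary algorithm with applications to online auctions.
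In \emph{SODA}, 2005.

\bibitem{KL} E.~Koutsoupias and P.~Lazos.
Online trading as a secretary problem. In \emph{SAGT}, LNCS 11059, pages
201--212, 2018. arXiv:1812.11149.

\bibitem{L} D.~V. Lindley.
Dynamic programming and decision theory.
\emph{Applied Statistics}, 10:39--51, 1961.

\bibitem{MS} R.~B. Myerson and M.~A. Satterthwaite.
Efficient mechanisms for bilateral trading.
\emph{Journal of Economic Theory}, 29:265--281, 1983.

\bibitem{R} R.~Reiffenh\"auser.
An optimal truthful mechanism for the online weighted bipartite matching problem.
In \emph{SODA}, 2019.

\end{thebibliography}

\end{document}
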